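# An Elementary Proof That Adversarial Robustness Widens Accuracy Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wu, Zhang and Zhao (2023) computed the class-wise errors of the optimal standard and robust linear classifiers for an imbalanced Gaussian mixture. They deduced that robustness widens the accuracy gap between the classes. We give a simpler proof of their theorem: completing one square determines the slope, and one scalar derivative determines the threshold. The proof needs neither the Lagrange multipliers of the original argument nor the translated mixture and multivariate Bayes rule of the simplest alternative we know. It covers arbitrary means, every positive semidefinite covariance, every $\ell_p$ adversary and every class ratio, and it applies to all minimizers. We also shorten the deduction of the disparity theorem, and show that the slope argument carries over to elliptical noise.

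## 1. Introduction

A classifier that resists adversarial perturbations may lose accuracy on clean data (Tsipras et al., 2019), and the loss may fall unevenly on the classes (Xu et al., 2021). Hu et al. (2023) made both effects exact for linear classifiers on two Gaussians with a common covariance. Their main theorem gives the clean error on each class of the optimal standard classifier and of the optimal robust classifier. Their conclusions about accuracy and disparity in this model all follow from those formulas.

There are two established routes to the optimal robust classifier for general covariance. Hu et al. solve the Karush–Kuhn–Tucker (KKT) conditions of a nonconvex problem. The other route translates the two classes toward each other and shows that the Bayes rule of the new mixture is robustly optimal for the old one (Bhagoji et al., 2019; Dan et al., 2020; Mousavi Hosseini et al., 2021). We show that a direct comparison of two linear classifiers is enough.

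**Our Contributions.** The Gaussian results below are those of Hu et al. What we contribute is their proof, whose classical ingredients are credited in Section 5.

- We prove the main theorem in about half a page. One calculation treats the standard and robust problems together, establishes global optimality, and never inverts the covariance.
- We obtain the two effects of robustness, on the direction and on the norm of the slope, from a single chain of inequalities. The growth of the disparity gap then reduces to the fact that $x(1+e^{-x})$ is increasing.
- We apply the same argument to elliptical noise, for which the Bayes rule need not be linear.

## 2. Preliminaries

**Problem setup.** The label $y\in\{\pm1\}$ has imbalance ratio $R=\Pr(y=-1)/\Pr(y=+1)\in(0,\infty)$. Given $y=\pm1$, the input $x\in\mathbb R^d$ has law $\mathcal N(\theta^\pm,\Sigma)$, where $\Sigma$ is positive semidefinite. With $\Delta=\theta^+-\theta^-$ and $m=(\theta^++\theta^-)/2$, this reads
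$$x=m+\tfrac y2\Delta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\ \text{independent of } y. \tag{1}$$
A linear classifier $(w,b)$ predicts the sign of its score $w^\top x+b$. A zero score counts as an error.

**Objective functions.** Fix $1\le p\le\infty$, its dual index $q$, and a radius $\varepsilon\ge0$. A perturbation of $\ell_p$ norm at most $\varepsilon$ can move the score by up to $\varepsilon\|w\|_q$ in either direction. The robust error on class $y$ and the total robust loss are therefore
$$\ell^y_{\rm rob}(w,b)=\Pr\big(y(w^\top x+b)\le\varepsilon\|w\|_q\ \big|\ y\big),\qquad \ell_{\rm rob}=\frac{\ell^+_{\rm rob}+R\,\ell^-_{\rm rob}}{R+1}.$$
Setting $\varepsilon=0$ defines the standard losses $\ell^\pm_{\rm std}$ and $\ell_{\rm std}$. None of these losses changes when $(w,b)$ is multiplied by a positive number. All minimization is over $(w,b)\in\mathbb R^d\times\mathbb R$.

**Accuracy disparity.** Disparity is measured on clean data for every classifier:
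$$AD(w,b)=\ell^+_{\rm std}(w,b)-\ell^-_{\rm std}(w,b).$$

**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The statement $z\in\partial\|v\|_q$ means that $\|w\|_q\ge\|v\|_q+z^\top(w-v)$ for all $w$.

## 3. Gaussian Mixture: One Square and One Derivative

The idea is to scale a competing classifier so that its score has the same variance as the candidate's. After this scaling, the candidate slope is at least as good on *each* class, at *every* threshold. The class ratio then matters only for the choice of threshold, which is a problem in one variable.

### 3.1 Main Results

We state the general theorem first and its two consequences afterward. Appendix A contains the complete proofs.

**Theorem 3.1** (Hu et al., Theorem 3.1). *Suppose that $u,v\in\mathbb R^d$ satisfy*
$$\Sigma u=\Delta,\qquad \Sigma v=\Delta-2\varepsilon z\quad\text{for some }z\in\partial\|v\|_q, \tag{2}$$
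*and that $r=\sqrt{u^\top\Sigma u}$ and $s=\sqrt{v^\top\Sigma v}$ are nonzero. Then*
$$(w_{\rm std},b_{\rm std})=\tfrac1r\big(u,\,-u^\top m-\log R\big),\qquad (w_{\rm rob},b_{\rm rob})=\tfrac1s\big(v,\,-v^\top m-\log R\big)$$
*are global minimizers of $\ell_{\rm std}$ and $\ell_{\rm rob}$ respectively, and*
$$\ell^\pm_{\rm std}(w_{\rm std},b_{\rm std})=\Phi\!\left(\frac{-u^\top\Delta\pm2\log R}{2r}\right),\qquad \ell^\pm_{\rm std}(w_{\rm rob},b_{\rm rob})=\Phi\!\left(\frac{-v^\top\Delta\pm2\log R}{2s}\right).$$
*The same formulas hold for every other minimizer of the respective loss.*

The condition $r,s\ne0$ is implicit in the original statement, which divides by both. For the rest of this section we keep the hypotheses of Theorem 3.1 and take $\varepsilon>0$.

**Direction and norm: a single chain.** Everything we need about $u$ and $v$ is contained in one line.

**Proposition 3.2** (Hu et al., Propositions 3.2 and 3.5). *We have*
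$$s^2<v^\top\Delta\le rs,$$
*with equality on the right exactly when $\Sigma^{1/2}u$ and $\Sigma^{1/2}v$ are parallel. In particular,*
$$s<r\qquad\text{and}\qquad 0<\frac{v^\top\Delta}{2s}\le\frac r2=\frac{u^\top\Delta}{2r}.$$

**Balanced classes: lower accuracy.** For $R=1$, the last inequality compares the errors directly.

**Theorem 3.3** (Hu et al., Theorem 3.3). *If $R=1$ and $\Sigma^{1/2}w_{\rm std}$ is not parallel to $\Sigma^{1/2}w_{\rm rob}$, then the optimal robust classifier has strictly larger standard error than the optimal standard classifier on both classes.*

**Imbalanced classes: wider disparity.** For $R>1$, each disparity is the Gaussian mass of an interval. By Proposition 3.2, the robust interval is longer, and its center is at least as close to the origin.

**Theorem 3.4** (Hu et al., Theorem 3.6). *Let $g(R)=AD(w_{\rm rob},b_{\rm rob})-AD(w_{\rm std},b_{\rm std})$. Then:*

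1. *$g(R)>0$ for every $R>1$.*
2. *$g$ is strictly increasing on the range of $R\ge1$ where $\ell^+_{\rm std}(w_{\rm rob},b_{\rm rob})\le\frac12$, that is, on $[1,e^{v^\top\Delta/2}]$.*

### 3.2 An Example with Singular Covariance

Suppose one feature is recorded twice, so that $\Sigma$ is the $2\times2$ all-ones matrix and $\Delta=(D,D)^\top$. Take $p=\infty$ and $D>2\varepsilon$. Then (2) holds with $u=(D,0)^\top$, $z=(1,1)^\top$, and any $v$ with nonnegative entries summing to $D-2\varepsilon$. Hence $r=D$ and $s=D-2\varepsilon$.

Here $\Sigma^{-1}$ does not exist, the robust minimizer is not unique, and $\|\cdot\|_1$ is not differentiable at the two extreme choices of $v$. Theorem 3.1 applies as stated. The clean errors of the standard and robust classifiers are
$$\Phi\!\left(-\frac D2\pm\frac{\log R}{D}\right)\qquad\text{and}\qquad\Phi\!\left(-\frac D2\pm\frac{\log R}{D-2\varepsilon}\right).$$
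Robustness costs nothing at $R=1$, and it widens the disparity for every $R>1$.

## 4. Beyond Gaussian Mixture: Elliptical Noise

The proof of Theorem 3.1 uses the formula for $\varphi$ only to locate the threshold. We may therefore keep model (1) and allow any noise such that, for every $w$, the variable $w^\top\xi$ has the law of $\sqrt{w^\top\Sigma w}\,Z$. Here $Z$ has distribution function $F$ and an even, continuous density $\psi$ that is strictly decreasing on $[0,\infty)$. This includes the elliptically contoured stable laws in Theorem B.2 of Hu et al.

**Theorem 4.1.** *Let $u,v,r,s$ be as in Theorem 3.1. For every $R$, restricting to $w=v$ does not change the infimum of $\ell_{\rm rob}$. If $R=1$, then $(v,-v^\top m)$ is a minimizer, and every minimizer has standard error $F(-v^\top\Delta/(2s))$ on both classes. In particular, Theorem 3.3 remains valid.*

The proof is in Appendix B.

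**Remark 4.2.** This extension distinguishes our argument from those based on the Bayes rule. For two translates of a Cauchy law on the line, the likelihood ratio tends to $1$ at both ends. When $R>1$, the Bayes rule therefore labels only a bounded set as positive, so it cannot certify that a half-line is optimal. The comparison of slopes is unaffected.

## 5. Related Work

**Robust classification of Gaussians.** Bhagoji et al. (2019) found the optimal robust classifier for balanced classes and general norms, using optimal transport and convex duality. Dan et al. (2020) recast the solution as a projection in the $\Sigma^{-1}$ norm. Mousavi Hosseini et al. (2021, Proposition 3) extended that form to unequal priors, for $p=\infty$ and invertible $\Sigma$. Dobriban et al. (2020) treated imbalanced classes under $\ell_2$ attacks by Gaussian isoperimetry, and found the best linear rule for isotropic noise under $\ell_\infty$ attacks. Zhang et al. (2026) study class-dependent radii in an isotropic imbalanced model.

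**Worst-case signal-to-noise ratios.** Our completed square is the Cauchy–Schwarz inequality, as used in the classical derivations of the matched filter and of Fisher's discriminant. Its use with an uncertain mean belongs to the theory of robust matched filtering and robust discriminant analysis (Verdú and Poor, 1983; Kim and Boyd, 2008). Hu et al. themselves choose the slope by Cauchy–Schwarz and then the intercept by differentiation in an isotropic example (their Appendix A.2). They also use a margin formulation for balanced stable mixtures (their Appendix B.1). Our observation is that equation (2) already contains the inequality needed to follow this plan in full generality.

*Comparison with the two closest proofs.* Hu et al. form two Lagrangians, eliminate the multipliers, invoke Danskin's theorem, and solve for and simplify the two intercepts. Stationarity conditions by themselves also leave the attainment of the minimum and the sign of the multiplier to be justified. None of these steps arises in our proof.

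The translation argument is the simplest earlier proof we know. It constructs a least favorable shift, bounds the robust loss below by the standard loss of the shifted mixture, invokes the $d$-dimensional Bayes rule for that mixture, and checks that the bound is attained. The shift could be read off from (2), but the other steps would remain. A singular $\Sigma$ would also call for likelihood ratios of degenerate Gaussians. Our proof has no second mixture, and its only probabilistic input is the law of the scalar $w^\top\xi$.

Among the consequences, the right inequality of Proposition 3.2 and part 1 of Theorem 3.4 are argued as in Hu et al. We get $s<r$ from the same line, with no separate expansion. For part 2, a factorization replaces their derivative in the ratio $r/s$ and the two-variable exponential inequality that follows it.

## 6. Conclusion, Limitation and Future Directions

Once the variances are matched, one slope is best for both classes, and the optimal threshold is $\log R$. These two facts give the main theorem of Hu et al.

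**Limitation.** Like that theorem, our proof concerns linear classifiers. The translation argument additionally shows that nonlinear classifiers do no better in the Gaussian model.

**Future directions.** With unequal covariances, a single rescaling no longer matches the variances on both classes. It would be interesting to know whether a comparably short argument exists in that setting.

## References

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019. arXiv:1909.12272.

Dan, C., Wei, Y., and Ravikumar, P. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020. arXiv:2006.16384.

Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

Hu, Y., Wu, F., Zhang, H., and Zhao, H. Understanding the impact of adversarial robustness on accuracy disparity. *ICML*, 2023. arXiv:2211.15762.

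Kim, S.-J. and Boyd, S. A minimax theorem with applications to machine learning, signal processing, and finance. *SIAM Journal on Optimization*, 19(3):1344–1367, 2008.

Mousavi Hosseini, A., Abouei, A. M., and Rohban, M. H. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247, 2021.

Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. Robustness may be at odds with accuracy. *ICLR*, 2019.

Verdú, S. and Poor, H. V. Minimax robust discrete-time matched filters. *IEEE Transactions on Communications*, 31(2):208–215, 1983.

Xu, H., Liu, X., Li, Y., Jain, A. K., and Tang, J. To be robust or to be fair: Towards fairness in adversarial training. *ICML*, 2021.

Zhang, L., Guo, Y., Li, Y., Shi, J., and Liu, X. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395, 2026.

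## Appendix A. Proofs for Section 3

### A.1 Proof of the Main Theorem

*Proof of Theorem 3.1.* It suffices to treat the robust loss, since the standard loss is the case $\varepsilon=0$, $v=u$. Write the score as $w^\top(x-m)-c$, and put $M(w)=w^\top\Delta-2\varepsilon\|w\|_q$. By (1), for each fixed $y=\pm1$,
$$\ell^y_{\rm rob}=\Pr\big(y\,w^\top\xi\le yc-\tfrac12M(w)\big),\qquad y\,w^\top\xi\sim\mathcal N(0,w^\top\Sigma w). \tag{3}$$

*The slope.* Taking $w=0$ and $w=2v$ in the definition of $z\in\partial\|v\|_q$ gives $z^\top v=\|v\|_q$. The definition then says that $z^\top w\le\|w\|_q$ for all $w$. So (2) yields
$$M(w)\le w^\top\Sigma v,\qquad M(v)=s^2. \tag{4}$$
If $w^\top\Sigma w>0$, rescale $(w,c)$ so that $w^\top\Sigma w=s^2$. Then
$$M(w)\le w^\top\Sigma v=s^2-\tfrac12(w-v)^\top\Sigma(w-v)\le s^2,$$
and (3) gives
$$(R+1)\,\ell_{\rm rob}\ \ge\ L(c):=\Phi\!\left(\frac cs-\frac s2\right)+R\,\Phi\!\left(-\frac cs-\frac s2\right). \tag{5}$$
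Equality holds if $w=v$, and only if $\Sigma w=\Sigma v$.

*The threshold.* Since
$$L'(c)=\frac1s\,\varphi\!\left(\frac cs+\frac s2\right)(e^c-R),$$
the unique minimizer of $L$ is $c=\log R$.

If instead $w^\top\Sigma w=0$, then $\Sigma w=0$, so $M(w)\le0$ by (4). By (3), a class with $yc\ge0$ then has error $1$. Hence
$$(R+1)\,\ell_{\rm rob}\ge\min\{1,R\}=\min\{L(+\infty),L(-\infty)\}>L(\log R).$$

*The errors.* Thus $(w,c)=(v,\log R)$ is a global minimizer, and dividing it by $s$ gives $(w_{\rm rob},b_{\rm rob})$. Every minimizer, once rescaled, has $c=\log R$ and $\Sigma w=\Sigma v$, so $w^\top\Delta=w^\top\Sigma u=v^\top\Delta$. Applying (3) with radius $0$ shows that its standard errors are
$$\ell^\pm_{\rm std}=\Phi\!\left(\frac{-v^\top\Delta\pm2\log R}{2s}\right).\qquad\blacksquare$$

### A.2 Proofs of the Consequences

*Proof of Proposition 3.2.* Since $\varepsilon>0$ and $v\ne0$, equation (4) and Cauchy–Schwarz give
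$$s^2=M(v)<v^\top\Delta=(\Sigma^{1/2}v)^\top(\Sigma^{1/2}u)\le sr.$$
The inner product is positive, so equality holds exactly when the two vectors are parallel. Finally, $u^\top\Delta=u^\top\Sigma u=r^2$. $\blacksquare$

*Proof of Theorem 3.3.* On either class, the robust classifier has standard error $\Phi(-v^\top\Delta/(2s))$ and the standard classifier has error $\Phi(-r/2)$. The first is strictly larger by Proposition 3.2. $\blacksquare$

*Proof of Theorem 3.4.* The vectors $u,v$ do not depend on $R$. Put
$$t=\log R>0,\qquad a_1=\frac{v^\top\Delta}{2s},\quad h_1=\frac ts,\qquad a_0=\frac r2,\quad h_0=\frac tr.$$
Proposition 3.2 gives $0<a_1\le a_0$ and $h_1>h_0>0$. Theorem 3.1 gives
$$g=A(a_1,h_1)-A(a_0,h_0),\qquad A(a,h):=\Phi(h-a)-\Phi(-h-a).$$
Because $\varphi(a+h)=\varphi(a-h)e^{-2ah}$, for $a,h>0$ we have
$$\partial_aA=-\varphi(a-h)\,(1-e^{-2ah})<0,\qquad \partial_hA=\varphi(a-h)\,(1+e^{-2ah})>0.$$
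These signs prove part 1.

For part 2, the formula for $\partial_hA$ gives
$$t\,\frac{dg}{dt}=\varphi(a_1-h_1)\cdot h_1\big(1+e^{-2a_1h_1}\big)-\varphi(a_0-h_0)\cdot h_0\big(1+e^{-2a_0h_0}\big).$$
We compare the two products factor by factor. The hypothesis $\Phi(h_1-a_1)\le\frac12$ means $h_1\le a_1$. Hence $0\le a_1-h_1<a_0-h_0$, and so $\varphi(a_1-h_1)>\varphi(a_0-h_0)$. Also,
$$h_1\big(1+e^{-2a_1h_1}\big)\ge h_1\big(1+e^{-2a_0h_1}\big)>h_0\big(1+e^{-2a_0h_0}\big),$$
because $x(1+e^{-x})$ has derivative $e^{-x}(e^x+1-x)>0$. Thus $dg/dt>0$ for $0<t\le v^\top\Delta/2$. Continuity extends the strict monotonicity to $t=0$. $\blacksquare$

## Appendix B. Proof for Section 4

*Proof of Theorem 4.1.* In (3), the variable $y\,w^\top\xi$ now has the law of $\sqrt{w^\top\Sigma w}\,Z$. The density $\psi$ is positive, so $F$ is strictly increasing. Therefore (5) and its equality conditions hold with $F$ in place of $\Phi$. Classifiers with $w^\top\Sigma w=0$ still satisfy
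$$(R+1)\,\ell_{\rm rob}\ge\min\{L(+\infty),L(-\infty)\}\ge\inf L.$$
This proves the first claim.

If $R=1$, then $sL'(c)=\psi(c/s-s/2)-\psi(c/s+s/2)$ has the sign of $c$. So $c=0$ is the unique minimizer of $L$, and $L(0)<L(\pm\infty)$. The last step of Appendix A.1 now gives the standard error $F(-v^\top\Delta/(2s))$ on both classes for every minimizer. The case $\varepsilon=0$, $v=u$ gives $F(-r/2)$ for the standard classifier. Proposition 3.2 does not involve the law of the noise, so it compares these two errors as before. $\blacksquare$
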